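\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof for One-Shot Demixing\\ of Sparse Signals from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of two sparse vectors $w,z$ from observations $y_i=g(\ip{a_i}{\Phi w+\Psi z})$, where the $a_i$ are Gaussian, the bases $\Phi,\Psi$ are incoherent, and the link function $g$ is unknown. The main theorem of Soltani and Hegde bounds the expected error of their \textsc{OneShot} algorithm for this problem. We prove it in half a page, without auxiliary lemmas. The proof redraws one column of the measurement matrix, expands a square, and takes the expectation of the resulting scalar inequality.

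The argument gives smaller constants, needs no assumption on $g$ beyond two finite moments, and covers every incoherence level below $1$. The same scalar inequality yields the high-probability version of the theorem.
\end{abstract}

\section{Introduction}

\subsection{Setup}

To \emph{demix} a signal is to split it into structured parts. Here the signal is
\[
x=\Phi w+\Psi z,
\]
where $\Phi,\Psi$ are known $n\times n$ orthogonal matrices and each of $w,z$ has at most $s$ nonzero entries. We see $x$ only through
\begin{equation}\label{model}
y=g(Ax),
\end{equation}
where $A\in\R^{m\times n}$ has independent standard normal entries and the unknown function $g$ acts entrywise.

Soltani and Hegde~\cite{SH} proposed the algorithm \textsc{OneShot}, which expands $A^Ty/m$ in each basis and keeps the $s$ largest coefficients. Their main theorem \cite[Theorem 4.2]{SH} assumes that $g$ is odd, nondecreasing, and sub-multiplicative on $\R^+$, and that the incoherence $\varepsilon$ of the bases is at most $0.65$. It states that, for every $\rho>0$,
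\begin{equation}\label{target}
\E\|\widehat w-\mu\alpha w\|_2\le \rho+\frac{2}{\sqrt m}\left(4\sigma+\eta\frac{W_\rho(K)}{\rho}\right)+8\mu\varepsilon,
\end{equation}
and likewise for $z$. Here $\alpha=1/\|x\|_2$, the numbers $\mu,\sigma,\eta$ are moments of the link, and $W_\rho(K)$ is the local mean width of the set of sparse vectors. Our goal is a short, self-contained proof of~\eqref{target}.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Unknown $g$.} We prove~\eqref{target} with the additive $\rho$ removed, $4\sigma$ replaced by $\sigma$, and $8\mu\varepsilon$ replaced by $4|\mu|\varepsilon$ (Theorem~\ref{thm:main}). The shape conditions on $g$ are not needed. We then deduce the bounds for the whole signal, in expectation and with high probability \cite[Corollary 4.3 and Theorem 4.5]{SH}.

\item \textbf{Known $g$.} A separate part of~\cite{SH} analyzes an iterative algorithm, \textsc{DHT}. As a supplement, we show that the noise term stated in \cite[Theorem 4.6]{SH} is too small, and we record a valid bound. The main proof does not depend on this. We do not revisit the sample complexity estimates for \textsc{DHT}.
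\end{enumerate}

Table~\ref{tab} compares the two proofs of~\eqref{target}.

\begin{table}[h]
\centering
\caption{\emph{Ingredients of the two proofs. The lemma and claims are numbered as in~\cite{SH}, which takes them from~\cite{PVY}.}}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.9cm}|p{7cm}|p{4.6cm}|}
\hline
Task & Earlier proof & This paper\\ \hline
Thresholding & Projection lemma for star-shaped sets, with polar norms at scale $\rho$ (Lemma 6.1) & Expand a square\\ \hline
Dependence of $y$ on $A$ & Decompose the rows, obtaining a degenerate Gaussian vector (Claim 6.2) & Redraw one column\\ \hline
Reaching the mean width & Compare Gaussian vectors on nested subspaces (Claim 6.3) & A centered term drops out\\ \hline
Incoherence & Three estimates, then two maximizations over $\|z\|_2/\|w\|_2$ & One estimate and a completed square\\ \hline
\end{tabular}
\end{table}

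\subsection{Techniques}

The obstacle in analyzing $A^Ty$ is that $y$ depends on $A$. If $x$ points along the first axis, however, $y$ depends only on the first column. Redrawing that column gives a full Gaussian matrix $B$ independent of $y$, and $A^Ty$ and $B^Ty$ differ in a single coordinate.

The earlier proof starts by bounding the error by a supremum over sparse directions, so its later steps are estimates of norms. We keep the actual direction of the error until expectations have been taken. The algorithm never sees the new column, so this direction is independent of it. The correction for the new column is linear in that column, and hence has expectation zero. Decoupling therefore costs nothing, and the one supremum we take is the definition of the mean width.

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes.

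\section{Applications and Related Work}\label{sec:related}

Demixing from linear observations is used, for example, to separate texture from the piecewise smooth part of an image~\cite{Elad}. Sharp guarantees for convex methods appear in~\cite{MT}. A nonlinear link models quantization or saturation in the sensor.

The closest earlier work is that of Plan, Vershynin and Yudovina~\cite{PVY}, who analyze the projection of $A^Ty/m$ onto a star-shaped set containing the scaled signal. The parameters $\mu,\sigma,\eta$ and the mean width formulation come from their paper. So does the use of the fact that $y$ is independent of the part of $A$ orthogonal to $x$. The proof in~\cite{SH} adapts their argument to two components, and we know of no simpler earlier proof of~\eqref{target}. Our three error terms have the same origins as the three in~\cite{SH}, and our centered term takes the place of their use of Jensen's inequality. Remark~\ref{rem:star} shows that the simplification also applies to the bound of~\cite{PVY}.

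The devices we combine are standard. Expanding a square to compare a minimizer with the truth is the basic inequality of least squares, and is the usual route to bounds for iterative hard thresholding \cite[Chapter 6]{FR}. Plan and Vershynin~\cite{PV} use it for the Lasso with nonlinear observations. They also decouple with an independent Gaussian copy, but only after passing to a supremum.

Later work includes projected gradient methods for unknown links~\cite{OS}, one-step thresholding for one-bit measurements~\cite{Shen}, and nonlinear demixing with nonconvex penalties~\cite{Tak}. These papers concern other estimators or a single component.

\section{Preliminaries}\label{sec:prelim}

Let $1\le s\le n$, and let $K$ be the set of $s$-sparse vectors in $\R^n$. Write
\[
\|u\|_{(k)}=\max\{\ip uv:\ \|v\|_0\le k,\ \|v\|_2\le1\}
\]
for the Euclidean norm of the $k$ entries of $u$ of largest magnitude (all of them, if there are fewer than $k$). The hard thresholding map $\mathcal P_k$ keeps these entries and sets the rest to zero, with ties resolved by any measurable rule. Thus $\mathcal P_k(u)$ is a nearest $k$-sparse vector to $u$. Throughout, $G\sim\mathcal N(0,I_n)$, and $c,C$ denote positive absolute constants.

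\begin{definition}[Local mean width]
For $\rho>0$, let
\[
W_\rho(K)=\E\sup\{\ip Gu:\ u\in K-K,\ \|u\|_2\le\rho\}.
\]
\end{definition}

Since $K-K$ is the set of $2s$-sparse vectors, we have $W_\rho(K)=\rho W$, where $W=\E\|G\|_{(2s)}$.

\begin{definition}[Incoherence]
The incoherence $\varepsilon$ of $\Phi$ and $\Psi$ is the least number such that $|\ip{\Phi u}{\Psi v}|\le\varepsilon\|u\|_2\|v\|_2$ for all $u,v\in K$.
\end{definition}

We fix $w,z\in K$ with $x=\Phi w+\Psi z\neq0$, and put $\alpha=1/\|x\|_2$ and $\bar x=\alpha x$.\footnote{This is the normalization used in the proof in \cite[Section 6.1]{SH}. Equation (3.3) of that paper first rescales $w$ and $z$ to unit length. The two conventions agree when $\|w\|_2=\|z\|_2=1$.} With $a_1$ the first row of $A$, the moments of the link are
\[
\mu=\E\big(y_1\ip{a_1}{\bar x}\big),\qquad \sigma^2=\operatorname{Var}\big(y_1\ip{a_1}{\bar x}\big),\qquad \eta^2=\E y_1^2 .
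\]

The rest of this section is not needed for the main theorem. For $j=1,2$, let $\|X\|_{\psi_j}=\sup_{p\ge1}p^{-1/j}(\E|X|^p)^{1/p}$. By Cauchy--Schwarz, $\|XY\|_{\psi_1}\le2\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Bernstein's inequality \cite[Proposition 5.16]{Ver}, applied after centering, states that i.i.d.\ variables with $\|X_i\|_{\psi_1}\le L$ satisfy
\begin{equation}\label{bern}
\mathbb P\Big(\Big|\frac1m\sum_{i=1}^mX_i-\E X_1\Big|>u\Big)\le2\exp\Big(-cm\min\Big\{\frac{u^2}{L^2},\frac uL\Big\}\Big),\qquad u\ge0.
\end{equation}

\section{Algorithms and Theoretical Results}\label{sec:results}

\subsection{When the link function $g$ is unknown}

The algorithm \textsc{OneShot} of~\cite{SH} returns
\[
\widehat w=\mathcal P_s\Big(\frac1m\Phi^TA^Ty\Big),\qquad
\widehat z=\mathcal P_s\Big(\frac1m\Psi^TA^Ty\Big),\qquad
\widehat x=\Phi\widehat w+\Psi\widehat z .
\]

\begin{theorem}[Main theorem]\label{thm:main}
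In the model~\eqref{model}, let $g$ be any measurable function for which $\sigma$ and $\eta$ are finite, and let $\varepsilon<1$. Then
\begin{equation}\label{main}
\E\|\widehat w-\mu\alpha w\|_2\le\frac2{\sqrt m}(\sigma+\eta W)+\frac{2\sqrt2\,|\mu|\,\varepsilon}{\sqrt{1-\varepsilon^2}} .
\end{equation}
The same bound holds for $\E\|\widehat z-\mu\alpha z\|_2$.
\end{theorem}

This implies~\eqref{target} for every $\rho>0$. Indeed, $W=W_\rho(K)/\rho$, and $\mu\ge0$ when $g$ is odd and nondecreasing. If $\varepsilon\le0.65$, then $1-\varepsilon^2>1/2$, so the last term of~\eqref{main} is at most $4|\mu|\varepsilon$.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E\|\widehat x-\mu\bar x\|_2\le\frac4{\sqrt m}\Big(\sigma+4\eta\sqrt{s\log(2n/s)}\Big)+\frac{4\sqrt2\,|\mu|\,\varepsilon}{\sqrt{1-\varepsilon^2}} .
\]
\end{corollary}

\begin{theorem}[High-probability version]\label{thm:high}
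Assume also that $0<\|y_1\|_{\psi_2}<\infty$, and let $0\le r\le\sqrt m$. With probability at least $1-4\exp(-cr^2\eta^4/\|y_1\|_{\psi_2}^4)$,
\[
\|\widehat x-\mu\bar x\|_2\le\frac{4\eta}{\sqrt m}\Big(3r+8\sqrt{s\log(2n/s)}\Big)+\frac{4\sqrt2\,|\mu|\,\varepsilon}{\sqrt{1-\varepsilon^2}} .
\]
\end{theorem}

For $\varepsilon\le0.65$, the last term in both statements is at most $8|\mu|\varepsilon$, compared with $16\mu\varepsilon$ in \cite[Corollary 4.3 and Theorem 4.5]{SH}.

\subsection{When the link function $g$ is known}

Let $\Gamma=[\Phi\ \Psi]$, $t^*=[w;z]$ and $y=g(A\Gamma t^*)+e$, where $g=\Theta'$ is continuously differentiable and $e$ is noise. From a $2s$-sparse vector $t^0$, the algorithm \textsc{DHT} of~\cite{SH} iterates
\[
t^{k+1}=\mathcal P_{2s}\big(t^k-\eta'\nabla F(t^k)\big),\qquad
F(t)=\frac1m\sum_{i=1}^m\big(\Theta(a_i^T\Gamma t)-y_i\,a_i^T\Gamma t\big),
\]
with step size $\eta'>0$. Put $\zeta=-\nabla F(t^*)=\Gamma^TA^Te/m$.

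\begin{proposition}\label{prop}
Suppose that, for every $6s$-sparse $t$, all principal submatrices of $\nabla^2F(t)$ of order at most $6s$ have their eigenvalues in $[m_{6s},M_{6s}]$, where $m_{6s}>0$. If $q=(1+\eta'^2M_{6s}^2-2\eta'm_{6s})^{1/2}<1/2$, then
\[
\|t^k-t^*\|_2\le(2q)^k\|t^0-t^*\|_2+\frac{2\eta'}{1-2q}\|\zeta\|_{(4s)} .
\]
\end{proposition}

For centered noise with $\|e_i\|_{\psi_2}\le\tau$, \cite[Theorem 4.6]{SH} states such a bound in expectation with last term $C(\eta',q)\,\tau\sqrt{s/m}$. Its proof treats the supports of the iterates as fixed, although they depend on the noise. Remark~\ref{rem:counter} gives a counterexample to that form of the bound.

\section{Proofs}\label{sec:proofs}

\subsection{Analysis of \textsc{OneShot}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $x=(1,0,\dots,0)^T$, so that $\alpha=1$. Indeed, $\|x\|_2$ can be absorbed into $g$. Also, replacing $(A,\Phi,\Psi)$ by $(AQ^T,Q\Phi,Q\Psi)$ for a fixed orthogonal $Q$ preserves $y,\widehat w,\widehat z,\varepsilon$ and the law of $A$.

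Let $\xi$ be the first column of $A$, so that $y=g(\xi)$. Let $B$ be the matrix $A$ with this column replaced by a fresh vector $\xi'\sim\mathcal N(0,I_m)$. Then $B$ is a standard Gaussian matrix independent of $y$, and
\begin{equation}\label{swap}
A^Ty=B^Ty+\ip y{\xi-\xi'}\,x .
\end{equation}

Write $\widehat w-\mu w=Dv$, where $D=\|\widehat w-\mu w\|_2$ and $v$ is a $2s$-sparse unit vector (take $v=0$ if $D=0$). The vector $b=\Phi^TA^Ty/m$ is at least as close to $\widehat w$ as to $\mu w$. Expanding $\|b-\mu w-Dv\|_2^2\le\|b-\mu w\|_2^2$ gives
\begin{equation}\label{basic}
D\le2\ip{b-\mu w}{v}.
\end{equation}
Substituting~\eqref{swap} and $\Phi w=x-\Psi z$, we obtain
\begin{equation}\label{key}
\frac D2\le\frac1m\ip{\Phi^TB^Ty}{v}
+\Big(\frac{\ip y{\xi-\xi'}}m-\mu\Big)\ip x{\Phi v}
+\mu\ip{\Psi z}{\Phi v}.
\end{equation}
We take expectations term by term.

The first term is at most $\|\Phi^TB^Ty\|_{(2s)}/m$. Given $y$, the vector $\Phi^TB^Ty$ has the law of $\|y\|_2G$. Hence the expectation is at most $W\,\E\|y\|_2/m\le\eta W/\sqrt m$.

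In the second term, $\xi'$ is centered and independent of $(y,v)$, so it contributes zero. The quantity $\ip y\xi/m$ is an average of $m$ independent variables with mean $\mu$ and variance $\sigma^2$. Since $|\ip x{\Phi v}|\le1$, the expectation is at most $\sigma/\sqrt m$.

For the third term, split $v$ into two $s$-sparse vectors with disjoint supports. Their norms sum to at most $\sqrt2$, so $|\ip{\Psi z}{\Phi v}|\le\sqrt2\,\varepsilon\|z\|_2$. Moreover,
\[
1=\|x\|_2^2\ge\|w\|_2^2-2\varepsilon\|w\|_2\|z\|_2+\|z\|_2^2
=(\|w\|_2-\varepsilon\|z\|_2)^2+(1-\varepsilon^2)\|z\|_2^2 .
\]
So the third term never exceeds $\sqrt2\,|\mu|\varepsilon/\sqrt{1-\varepsilon^2}$.

Adding the three bounds gives~\eqref{main}. Exchanging the two components gives the bound for $z$.
\end{proof}

\begin{remark}\label{rem:star}
\upshape
For observations of the form~\eqref{model}, the same argument proves the bound of \cite[Theorem 1.3]{PVY}. Let $K$ now be any closed star-shaped set containing $\mu\bar x$, and let $\mu\bar x+h$ be a nearest point of $K$ to $b=A^Ty/m$. Put $v=h/\max\{\|h\|_2,\rho\}$. Then $\rho v\in K-K$ and $\|v\|_2\le1$, and expanding the square gives
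\[
\|h\|_2-\frac\rho4\le\frac{\|h\|_2^2}{\max\{\|h\|_2,\rho\}}\le2\ip{b-\mu\bar x}v .
\]
Only the first two terms of~\eqref{key} arise, so $\E\|h\|_2\le\rho/4+2(\sigma+\eta W_\rho(K)/\rho)/\sqrt m$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $k=\min\{2s,n\}$ and $R=4\sqrt{s\log(2n/s)}$. We use the usual exponential moment bound for a maximum. Summing over supports of size $k$ and using $\E e^{G_1^2/4}=\sqrt2$, we get
\begin{equation}\label{mgf}
\E\exp\big(\|G\|_{(2s)}^2/4\big)\le\binom nk2^{k/2}\le\Big(\frac{4n}s\Big)^{2s}\le\Big(\frac{2n}s\Big)^{4s}=e^{R^2/4}.
\end{equation}
By Jensen's inequality, $W\le R$. Now apply Theorem~\ref{thm:main} to both terms of
\begin{equation}\label{tri}
\|\widehat x-\mu\bar x\|_2\le\|\widehat w-\mu\alpha w\|_2+\|\widehat z-\mu\alpha z\|_2 .
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Keep the notation of the two proofs above. Let $L=\|y_1\|_{\psi_2}$ and $\theta=r^2\eta^4/L^4$. Consider the four inequalities
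\begin{gather*}
\|y\|_2^2\le4m\eta^2,\qquad \Big|\frac{\ip y{\xi-\xi'}}m-\mu\Big|\le\frac{\eta r}{\sqrt m},\\
\|\Phi^TB^Ty\|_{(2s)}\le(R+r)\|y\|_2,\qquad \|\Psi^TB^Ty\|_{(2s)}\le(R+r)\|y\|_2 .
\end{gather*}
The variables $y_i^2$ have mean $\eta^2$ and $\psi_1$-norm at most $2L^2$. The variables $y_i(\xi_i-\xi_i')$ have mean $\mu$ and $\psi_1$-norm at most $CL$. Since $\eta^2\le2L^2$ and $r^2\le m$, inequality~\eqref{bern} shows that each of the first two fails with probability at most $2e^{-c\theta}$. Conditioning on $y$ and applying Markov's inequality to~\eqref{mgf}, each of the last two fails with probability at most $e^{-r^2/4}\le e^{-c\theta}$. The total failure probability is thus at most $\min\{1,6e^{-c\theta}\}\le4e^{-c\theta/2}$.

When all four hold, \eqref{key} gives
\[
\frac D2\le\frac{\eta}{\sqrt m}(2R+3r)+\frac{\sqrt2\,|\mu|\,\varepsilon}{\sqrt{1-\varepsilon^2}},
\]
and likewise for $z$. The theorem follows from~\eqref{tri}.
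\end{proof}

\subsection{Analysis of \textsc{DHT}}

\begin{proof}[Proof of Proposition~\ref{prop}]
This is the standard argument for iterative hard thresholding \cite[Chapter 6]{FR}. Let $H$ be the average of $\nabla^2F$ over the segment from $t^*$ to $t^k$, so that $\nabla F(t^k)=H(t^k-t^*)-\zeta$. Let $v$ be the unit direction of $t^{k+1}-t^*$, or zero if this difference vanishes. As in~\eqref{basic},
\[
\|t^{k+1}-t^*\|_2\le2\ip{(I-\eta'H)(t^k-t^*)}v+2\eta'\ip\zeta v .
\]
The vectors $v$ and $t^k-t^*$ are supported in a common set of at most $6s$ indices. Every eigenvalue $\lambda$ of the corresponding submatrix of $H$ lies in $[m_{6s},M_{6s}]$, so $(1-\eta'\lambda)^2\le q^2$. Since $v$ is $4s$-sparse, the right side is at most $2q\|t^k-t^*\|_2+2\eta'\|\zeta\|_{(4s)}$. Iterating proves the claim.
\end{proof}

\begin{remark}\label{rem:counter}
\upshape
The last term in Proposition~\ref{prop} cannot be replaced by $C(\eta',q)\,\tau\sqrt{s/m}$. Let $n\to\infty$ through powers of two, with $m=\lceil\sqrt n\,\rceil$, $\Phi=I$, and $\Psi$ a normalized Hadamard matrix. Take $s=1$, $g(u)=u$, $t^0=t^*=0$ and $\eta'=1$. Let $A$ be standard Gaussian, and let $e$ consist of independent uniform signs, independent of $A$, so that $\tau=1$.

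The Hessian is $H=\Gamma^TA^TA\Gamma/m$, and the entries of $\E H-I$ have magnitude at most $n^{-1/2}$. By~\eqref{bern} and a union bound, with probability tending to one all entries of $H-I$ have magnitude at most $1/600$. On this event the hypotheses of \cite[Theorem 4.6]{SH} hold with $m_6=0.99$, $M_6=1.01$ and $q=\sqrt{0.0401}$.

We have $t^1=\mathcal P_2(\zeta)$ and $\|t^2\|_2=\|\zeta+(I-H)t^1\|_{(2)}$. Testing against $t^1/\|t^1\|_2$ gives, on the same event,
\[
\|t^2\|_2\ge0.99\,\|t^1\|_2\ge0.99\,\|A^Te\|_\infty/m .
\]
Since $A^Te/\sqrt m\sim\mathcal N(0,I_n)$, the right side exceeds $\sqrt{(\log n)/m}$ with probability tending to one. Hence $\sqrt m\,\E\|t^2-t^*\|_2\to\infty$, whether or not one conditions on the event that the hypotheses hold.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The guarantees for \textsc{OneShot}, in expectation and with high probability, follow from the single scalar inequality~\eqref{key}. Its three terms are the Gaussian noise, the fluctuation of the gain $\mu$, and the interference between the components. The proof relies on the Gaussian law of $A$ for rotation invariance and independence of the columns, so other measurement ensembles would need a substitute for~\eqref{swap}.

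\begin{thebibliography}{10}
\bibitem{SH} M. Soltani and C. Hegde. Fast algorithms for demixing sparse signals from nonlinear observations. arXiv:1608.01234, 2016. Statement numbers refer to the arXiv text.
\bibitem{PVY} Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. \emph{Information and Inference}, 6, 2017. arXiv:1404.3749.
\bibitem{Elad} M. Elad, J.-L. Starck, P. Querre, and D. Donoho. Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA). \emph{Appl. Comput. Harmon. Anal.}, 19, 2005.
\bibitem{MT} M. McCoy and J. Tropp. Sharp recovery bounds for convex demixing, with applications. \emph{Found. Comput. Math.}, 14, 2014.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 62, 2016. arXiv:1502.04071.
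\bibitem{OS} S. Oymak and M. Soltanolkotabi. Fast and reliable parameter estimation from nonlinear observations. arXiv:1610.07108, 2016.
\bibitem{Shen} J. Shen. One-bit compressed sensing via one-shot hard thresholding. arXiv:2007.03641, 2020.
\bibitem{Tak} R. Takbiri. Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618, 2026.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012. arXiv:1011.3027.
\end{thebibliography}

\end{document}
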